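\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PZ}{\mathrm{PZ}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Classification of\\ $G$-Invariant Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neural network can be made invariant under a group $G$ by many different patterns of weight sharing, and choosing among them requires a list.
For ReLU networks with one hidden layer and a finite orthogonal group $G$, Agrawal and Ostrowski supplied the list in terms of signed permutation representations.
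We give a short, self-contained proof of their classification theorem.
It uses one lemma: a shallow network is, in exactly one way, an affine function plus a linear combination of distances to hyperplanes.
The group permutes these distance functions with no signs or correction terms, so an irreducible invariant network is an orbit sum plus an invariant affine function, and its parameters can be read off.
The argument also determines exactly which parameter values are nondegenerate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

If the function to be learned has a known symmetry group $G$, one would like to search only among networks with the same symmetry.
Building each layer to be equivariant is one way to arrange this, but it need not be the only way.
What do the weights of a network look like if we know only that the function it computes is $G$-invariant?

\citet[Thm.~4]{ao22} answered this question for $G$-invariant shallow neural networks ($G$-SNNs) with ReLU activation, where $G$ is any finite orthogonal group.
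They attach to each $G$-SNN an action of $G$ on its hidden neurons by signed permutations.
Their theorem says which irreducible actions occur and parameterizes the networks having a given action.
Much of their proof goes into tracking signs.
A ReLU unit singles out one side of a hyperplane, a group element may exchange the two sides, and each exchange produces an affine correction that must be carried through the constraints on the parameters.

Our main result is a proof of the same classification (Thm.~\ref{thm:main}) in which these corrections never arise.
Up to an affine function, a ReLU unit is a multiple of the distance to its hyperplane, and distance does not distinguish the two sides.
Distances to different hyperplanes are linearly independent modulo affine functions, and $G$ permutes them.
A network is therefore invariant exactly when its coefficients are constant on orbits of hyperplanes and its affine part is invariant (Lemma~\ref{lemma:dist}).
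The two subgroups that label an architecture turn out to be the stabilizer of a hyperplane and the stabilizer of one of its sides.
Beyond basic algebra, we use only the fact that a finite-dimensional real affine space is not a finite union of proper affine subspaces, since these have measure zero in it.

The expansion into distances is not new.
It is the canonical piecewise-linear representation of circuit theory \citep{chua88}.
\citet[Sec.~2.1]{ongie20} split a ReLU network into absolute value units and a linear part, with a uniqueness statement for infinite width.
\citet[Lemma~3.1]{dk22} prove that a finite network determines its hyperplanes and their coefficients, and \citet{petzka20} and \citet{ram26} describe the resulting parameter symmetries.
Like several of these authors, and like \citet{ao22}, we detect a hyperplane by the failure of smoothness along it.
We also keep the standard device, used by \citet{ao22}, of choosing a weight vector outside finitely many fixed subspaces.
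Our contribution is to carry out the classification in the basis of distance functions, where most of the remaining steps become unnecessary.

The closest later work is that of \citet{ao23} on densely connected deep networks.
Their forward pass subtracts half of the linear preactivation from each ReLU, which is closely related to our change of basis, and they generalize the criterion for an architecture to be nondegenerate.
Their conditions for invariance, however, are sufficient conditions, whereas the classification also needs necessity.
In that direction, \citet{bk23} deduce layerwise equivariance for certain two-layer networks, and \citet{smbk26} deduce it for general models under an identifiability hypothesis.
The latter result produces an action on the hidden neurons but does not say which actions occur, and for shallow ReLU networks it refers back to \citet{ao22} for the hypothesis.
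We know of no earlier proof of the whole theorem other than the original one.

Section~\ref{sec:rho} recalls the representations involved.
Section~\ref{sec:gsnn} states the lemma and the theorem, and Sec.~\ref{sec:examples} applies them to two actions of a cyclic group.
Section~\ref{sec:remarks} compares our statement and proof with the original ones, and Sec.~\ref{sec:conclusion} concludes.
The proofs are given in full in the supplementary material that follows the references.

\section{Signed permutation representations}
\label{sec:rho}

\subsection{Preliminaries}

We follow the notation of \citet{ao22}.
Fix a finite subgroup $G$ of the orthogonal group of $\RR^m$.
For a subgroup $J\leq G$, the matrix $P_J=\frac{1}{|J|}\sum_{g\in J}g$ projects onto the vectors fixed by $J$.
For a vector or matrix $A$, put $\st_G(A)=\{g\in G: gA=A\}$.

Write $\PZ(n)$ for the group of $n\times n$ matrices that permute the vectors $\pm e_1,\ldots,\pm e_n$.
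A homomorphism $\rho:G\to\PZ(n)$ is called a \emph{signed perm-rep}, and $\rho^{\PZ}$ is its class under conjugation by $\PZ(n)$.
We call $\rho$ \emph{irreducible} if the $n$ coordinate axes form a single orbit.

\subsection{The representations \texorpdfstring{$\rho_{HK}$}{rho(H,K)}}
\label{sec:rhoHK}

Let $K\leq H\leq G$ with $|H:K|\leq 2$.
Put $\tau=|H:K|-1$ and $n=|G:H|$, and let $\chi:H\to\{\pm1\}$ be the homomorphism with kernel $K$.
Given a transversal $g_1,\ldots,g_n$ of $G/H$ with $g_1\in K$, the irreducible signed perm-rep $\rho_{HK}$ is defined by
\begin{equation} \label{eq:induced}
\rho_{HK}(g)e_i=\chi(h)e_j \quad\text{whenever } gg_i=g_jh,\ h\in H.
\end{equation}
This is the representation induced from $\chi$ \citep{serre77}, and its class does not depend on the transversal.
In particular,
\begin{equation} \label{eq:first}
\rho_{HK}(g_i)e_1=e_i, \qquad \rho_{HK}(h)e_1=\chi(h)e_1 \quad (h\in H).
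\end{equation}
Conversely, Eq.~\ref{eq:first} implies Eq.~\ref{eq:induced}, so both hold for every transversal with $\rho_{HK}(g_i)e_1=e_i$.

Put $P=P_K-\tau P_H$.
Collecting terms gives $P=\frac{1}{|H|}\sum_{h\in H}\chi(h)h$, and hence
\begin{equation} \label{eq:range}
\ran(P)=\{w\in\RR^m: hw=\chi(h)w \text{ for all } h\in H\},
\end{equation}
because $hP=\chi(h)P$ and $P$ fixes every vector in the set on the right.

\section{Classification of \texorpdfstring{$G$}{G}-SNNs}
\label{sec:gsnn}

\subsection{Canonical parameterization}
\label{sec:canonical}

An \emph{SNN} is a function on $\RR^m$ that is a constant plus a finite linear combination of units $\relu(v^\top x+\beta)$, where $\relu(t)=\max(0,t)$.
A \emph{$G$-SNN} is an SNN with $f(gx)=f(x)$ for all $g\in G$ and $x\in\RR^m$.

By a \emph{neuron} we mean an affine function $\ell(x)=w^\top x+\beta$ with $\Vert w\Vert=1$, which we identify with the pair $(w,\beta)$.
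Its zero set is a hyperplane $L$, and $|\ell(x)|=\dist(x,L)$.
The only neurons with this hyperplane are $\pm\ell$.
A \emph{canonical form} of $f$ is an expression
\begin{equation} \label{eq:canonical}
f(x)=a_*^\top\relu(W_*x+b_*)+c_*^\top x+d_*
\end{equation}
in which the rows $\ell_1,\ldots,\ell_{n_*}$ of $[W_*\mid b_*]$ are neurons with distinct hyperplanes and $a_*$ has no zero entry.
Every such expression is an SNN, since $t=\relu(t)-\relu(-t)$.
The identity $\relu(t)=\frac12(|t|+t)$ turns Eq.~\ref{eq:canonical} into
\begin{equation} \label{eq:abs}
f(x)=\sum_i \tfrac12 a_{*i}\,|\ell_i(x)|+\bigl(c_*+\tfrac12W_*^\top a_*\bigr)^\top x+\bigl(d_*+\tfrac12 b_*^\top a_*\bigr).
\end{equation}
The terms of this second expression are determined by $f$ alone.

\begin{lemma} \label{lemma:dist}
Every SNN has exactly one expansion
\begin{equation} \label{eq:dist}
f(x)=\sum_L\alpha_L\dist(x,L)+u^\top x+d,
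\end{equation}
where $L$ ranges over the affine hyperplanes of $\RR^m$ and only finitely many $\alpha_L$ are nonzero.
It is $G$-invariant if and only if $u\in\ran(P_G)$ and $\alpha_{gL}=\alpha_L$ for all $g\in G$ and all $L$.
\end{lemma}

Call $L$ a \emph{crease} of $f$ if $\alpha_L\neq0$.
Comparing Eqs.~\ref{eq:abs} and~\ref{eq:dist}, we see that to choose a canonical form of $f$ is to order its creases and pick one of the two neurons on each.
Every choice is possible and determines $a_*$, $c_*$, and $d_*$.
The matrices $[W_*\mid b_*]$ of the canonical forms of $f$ thus make up one orbit of $\PZ(n_*)$.

\subsection{\texorpdfstring{$G$}{G}-SNNs and signed perm-reps}
\label{sec:gsnn2rho}

Let $G$ act on neurons by $g(w,\beta)=(gw,\beta)$.
If $\ell$ has hyperplane $L$, then $g\ell$ has hyperplane $gL$.
For a $G$-SNN $f$ in canonical form, Lemma~\ref{lemma:dist} shows that $G$ permutes the creases, and so it permutes the $2n_*$ distinct neurons $\pm\ell_i$.
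This action commutes with negation.
Renaming $\pm\ell_i$ as $\pm e_i$ therefore gives a signed perm-rep $\rho$:
\begin{equation} \label{eq:rho}
\rho(g)e_i=\varepsilon e_j \iff g\ell_i=\varepsilon\ell_j \qquad (\varepsilon=\pm1).
\end{equation}
In matrix notation this reads $\rho(g)[W_*\mid b_*]=[W_*g\mid b_*]$, so $\rho$ is the representation that \citet{ao22} attach to $f$.
Replacing $[W_*\mid b_*]$ by $A[W_*\mid b_*]$ with $A\in\PZ(n_*)$ replaces $\rho$ by $A\rho A^{-1}$.
As the canonical form of $f$ varies, $\rho$ thus runs through exactly one conjugacy class, which we denote by $F(f)$.

The \emph{architectures} are the nonempty fibers of $F$.
A $G$-SNN and its architecture are \emph{irreducible} if $\rho$ is, that is, if the creases form a single orbit.

\subsection{The classification theorem}
\label{sec:thm}

Parts (a) and (b) below are Thm.~4 of \citet{ao22}, with the condition $P\neq0$ added to repair one degenerate case (see Sec.~\ref{sec:statement}).
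Part (c) makes the range of the parameters explicit.

\begin{thm} \label{thm:main}
Let $H$, $K$, $\tau$, and $P=P_K-\tau P_H$ be as in Sec.~\ref{sec:rhoHK}, and take any transversal $g_1,\ldots,g_n$ of $G/H$ with $\rho_{HK}(g_i)e_1=e_i$.
\begin{enumerate}[label={(\alph*)}]
\item The class $\rho_{HK}^{\PZ}$ lies in $\ran(F)$ if and only if $\st_G(P)=K$ and $P\neq0$.
\item An SNN $f$ is $G$-invariant with $F(f)=\rho_{HK}^{\PZ}$ if and only if it has a canonical form in which
\begin{align}
W_*&=\textstyle\sum_{i=1}^n e_i(g_iw)^\top, && w\in\ran(P),\ \Vert w\Vert=1, \label{eq:W}\\
a_*&=a\vec{1}, && a\neq0, \label{eq:a}\\
b_*&=(1-\tau)b\vec{1}, && b\in\RR, \label{eq:b}\\
c_*&=-\tfrac12\tau W_*^\top a_*+c, && c\in\ran(P_G). \label{eq:c}
\end{align}
\item Parameters given by Eqs.~\ref{eq:W}--\ref{eq:c}, with any $d_*$, constitute a canonical form if and only if $\st_G(w)=K$ and, in the case $\tau=b=0$, also $-w\notin Gw$.
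\end{enumerate}
\end{thm}

The hyperplanes also show that the list is complete, with no need to classify abstract signed perm-reps first.

\begin{cor} \label{cor:list}
Every nonaffine $G$-SNN is a sum of irreducible ones.
The map $(H,K)\mapsto F^{-1}(\rho_{HK}^{\PZ})$ induces a bijection from the conjugacy classes of pairs satisfying the condition in Thm.~\ref{thm:main}(a) onto the irreducible architectures.
\end{cor}

\section{Examples}
\label{sec:examples}

We recover by hand the two counts in Sec.~4 of \citet{ao22}.

\subsection{The cyclic permutation group}

Let $G=C_6$ shift the coordinates of $\RR^6$.
For any pair $(H,K)$, the positive entries of $Pe_1$ are those at the basis vectors $ke_1$ with $k\in K$.
A shift that fixes $Pe_1$ preserves this set and so lies in $K$.
Hence every pair passes the test in Thm.~\ref{thm:main}(a).
There are four subgroups $H$, and two of them have a subgroup of index $2$, which gives six irreducible architectures.
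For instance, $(H,K)=(C_6,C_3)$ gives the functions
\[ \alpha\,|x_1-x_2+x_3-x_4+x_5-x_6|+\gamma\,(x_1+\cdots+x_6)+d, \qquad \alpha\neq0. \]

\subsection{The cyclic rotation group}
\label{sec:rot}

Now let $G=C_6$ rotate the plane.
There are two kinds of lines, and so two irreducible architectures.
A line that misses the origin has $H=K=\{I\}$, and its orbit consists of the six lines bounding a regular hexagon.
A line through the origin has $H=\{\pm I\}$ and $K=\{I\}$, since $-I$ exchanges its sides, and its orbit consists of three lines.
When the hexagon shrinks to a point, its six lines merge in pairs.
This is the degeneration excluded by the last clause of Thm.~\ref{thm:main}(c).

\section{Remarks}
\label{sec:remarks}

\subsection{Comparison with the original statement}
\label{sec:statement}

Part (a) is stated by \citet{ao22} without the condition $P\neq0$.
Since $\st_G(0)=G$, the two statements agree unless $H=K=G$ and $P_G=0$.
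In that case the condition is needed, because the network would have a single neuron whose unit weight vector is fixed by $G$, and there is no such vector.
The group in Sec.~\ref{sec:rot} is an example.
The same proviso appears in \citet[Sec.~3.3]{ao23}.

The original formulation selects one canonical form of each SNN by means of a fundamental domain for $\PZ(n_*)$.
As the action is free, a fundamental domain is just a set of orbit representatives, so every canonical form in our sense is selected by one.
The original proof of (b) chooses the domain to suit $f$, and our phrase ``has a canonical form'' expresses this choice.
The choice cannot be avoided.
For $G=\{\pm1\}$ and $f(x)=|x+1|+|x-1|$, the rows $(1,1),(-1,1)$ satisfy Eqs.~\ref{eq:W} and~\ref{eq:b}, while the rows $(1,1),(1,-1)$ do not.

\subsection{Comparison with the original proof}

The original proof begins by recovering the canonical parameters one after another from gradients on affine regions.
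It then returns $f\circ g$ to a fundamental domain, factors $\rho(g)$ into a permutation and a sign matrix, and moves the signs through the ReLU with a Heaviside identity.
This produces five constraints, among them the inhomogeneous equation
\[ gc_*=c_*+\tfrac12(I-g)W_*^\top a_*. \]
After checking that $\rho$ is a homomorphism, the proof solves the constraints with the help of structural results on the two types of signed perm-reps and a projection lemma derived from character theory.

Here the derivation of the constraints is replaced by one comparison of coefficients.
The displayed equation says only that $g$ fixes the vector $u$ of Lemma~\ref{lemma:dist}, so it never has to be derived or solved.
The map $\rho$ is a homomorphism because it is a group action under another name.
All that we need about representations is Eqs.~\ref{eq:induced}--\ref{eq:range}, and the two directions of (b) are proved together.

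\section{Conclusion}
\label{sec:conclusion}

An irreducible $G$-SNN is a nonzero multiple of the sum of the distances to an orbit of hyperplanes, plus an invariant affine function.
The classification of \citet{ao22} is this description written in ReLU coordinates, together with a test for which stabilizers occur.
We have not revisited their separate theorem on network morphisms.
Deep networks also lie outside the argument, since they bend along piecewise-linear hypersurfaces and in general have no expansion like Eq.~\ref{eq:dist}.

\appendix
\part*{Supplementary Material}

\section{Classification of \texorpdfstring{$G$}{G}-SNNs}

\subsection{Canonical parameterization}

\begin{proof}[Proof of Lemma~\ref{lemma:dist}]
A unit $\relu(v^\top x+\beta)$ is constant if $v=0$.
Otherwise it equals $\frac12\Vert v\Vert\dist(x,L)+\frac12(v^\top x+\beta)$, where $L=\{x: v^\top x+\beta=0\}$.
So an expansion exists.

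For uniqueness, it suffices to treat $f=0$.
Suppose $\alpha_L\neq0$.
The finitely many other hyperplanes with nonzero coefficients do not cover $L$, so some point of $L$ lies on none of them.
Near this point all other terms of Eq.~\ref{eq:dist} are affine and $\alpha_L\dist(x,L)$ is not, a contradiction.
Hence every $\alpha_L$ vanishes, and then so do $u$ and $d$.

Finally, each $g\in G$ is orthogonal, so
\[ f(g^{-1}x)=\sum_L\alpha_L\dist(x,gL)+(gu)^\top x+d. \]
By uniqueness, this is the function $f$ if and only if $gu=u$ and $\alpha_{gL}=\alpha_L$ for all $L$.
\end{proof}

\subsection{The classification theorem}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
\textbf{(b)}
By Sec.~\ref{sec:gsnn2rho}, we must decide when $f$ is invariant and has a canonical form whose rows satisfy Eq.~\ref{eq:rho} with $\rho=\rho_{HK}$.
This condition on the rows is equivalent to the existence of a neuron $\ell=(w,\beta)$ with
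\begin{equation} \label{eq:orbit}
\ell_i=g_i\ell \quad (1\leq i\leq n=n_*), \qquad h\ell=\chi(h)\ell \quad (h\in H).
\end{equation}
In one direction, take $\ell=\ell_1$ and use Eq.~\ref{eq:first}.
In the other, $gg_i=g_jh$ gives $g\ell_i=g_jh\ell=\chi(h)\ell_j$, which matches Eq.~\ref{eq:induced}.
By Eq.~\ref{eq:range}, the second half of Eq.~\ref{eq:orbit} says that $w\in\ran(P)$, and that $\beta=0$ if $\tau=1$.
So Eq.~\ref{eq:orbit} is a restatement of Eqs.~\ref{eq:W} and~\ref{eq:b}.

For a canonical form with such rows, the creases are a single orbit.
By Lemma~\ref{lemma:dist} and Eq.~\ref{eq:abs}, $f$ is then invariant if and only if
\[ a_*=a\vec{1} \ \text{ for some } a\neq0 \qquad\text{and}\qquad c_*+\tfrac12W_*^\top a_*\in\ran(P_G). \]
If $\tau=1$, these are Eqs.~\ref{eq:a} and~\ref{eq:c}.
If $\tau=0$, then $G$ permutes the $\ell_i$ without signs, so $W_*^\top a_*=a\sum_ig_iw$ lies in $\ran(P_G)$.
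This term can then be dropped, and we again obtain Eqs.~\ref{eq:a} and~\ref{eq:c}.

\textbf{(c)}
Let $\ell=(w,(1-\tau)b)$, with hyperplane $L$.
As above, $h\ell=\chi(h)\ell$ for $h\in H$, so $K$ fixes $w$ and $H$ preserves $L$.
The parameters are canonical if and only if the hyperplanes $g_iL$ are distinct, that is, if and only if $H$ is the whole stabilizer of $L$:
\begin{equation} \label{eq:stab}
g\ell=\pm\ell \implies g\in H.
\end{equation}

Assume Eq.~\ref{eq:stab}.
If $gw=w$, then $g\ell=\ell$, so $g\in H$ and $\chi(g)=1$.
Thus $\st_G(w)=K$.
If $\tau=b=0$ and $gw=-w$, then $g\ell=-\ell$, so $g\in H=K$, which is impossible because $K$ fixes $w$.

Conversely, assume the two conditions in (c).
If $g\ell=\ell$, then $g\in\st_G(w)=K$.
If $g\ell=-\ell$, then $gw=-w$ and $(1-\tau)b=0$, so the second condition forces $\tau=1$.
Taking $h\in H\setminus K$, we get $hgw=w$, so $hg\in K$ and $g\in H$.

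\textbf{(a)}
By (b) and (c), where we are free to take $b=1$, the class $\rho_{HK}^{\PZ}$ lies in $\ran(F)$ if and only if some unit vector $w\in\ran(P)$ has $\st_G(w)=K$.
Every $w\in\ran(P)$ satisfies
\[ K\leq\st_G(P)\leq\st_G(w), \]
so the conditions $\st_G(P)=K$ and $P\neq0$ are necessary.
If they hold, then $\{0\}$ and the spaces $\ran(P)\cap\ker(g-I)$ for $g\in G\setminus K$ are finitely many proper subspaces of $\ran(P)$.
Choose $w\in\ran(P)$ outside their union and normalize it.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:list}]
Group the nonzero terms of the sum in Eq.~\ref{eq:dist} by orbit, and add the affine part to one of the groups.
By Lemma~\ref{lemma:dist}, each group is a $G$-SNN whose creases form one orbit.
This proves the first claim.

To a neuron $\ell$, attach the pair $H=\{g\in G: g\ell=\pm\ell\}$ and $K=\{g\in G: g\ell=\ell\}$.
The sign is a homomorphism $H\to\{\pm1\}$ with kernel $K$.
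Suppose that $f$ is irreducible and that the hyperplane of $\ell$ is a crease of $f$.
Then the neurons $g_i\ell$ account for each crease exactly once.
They are thus the rows of a canonical form satisfying Eq.~\ref{eq:orbit}, and so $F(f)=\rho_{HK}^{\PZ}$.
Conversely, if $F(f)=\rho_{H'K'}^{\PZ}$, then Eqs.~\ref{eq:induced} and~\ref{eq:rho} show that $(H',K')$ is the pair attached to the first row of some canonical form of $f$.
The possible first rows are the neurons $\pm g\ell$ with $g\in G$, and their pairs are $(gHg^{-1},gKg^{-1})$.
Hence each irreducible architecture comes from exactly one conjugacy class of pairs, and Thm.~\ref{thm:main}(a) says which pairs occur.
\end{proof}

\end{document}
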